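# A Short Analysis of the Kojima–Megiddo–Ye Algorithm for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear complementarity, potential reduction, projected gradient, P-matrix, positive semi-definite matrix

**Abbreviated title:** Potential reduction for the LCP

**Abstract.** Kojima, Megiddo and Ye treat the linear complementarity problem with matrix $M$ by scaled steepest descent on the potential

$$f(x,y)=\rho\ln x^Ty-\sum_j\ln x_jy_j .$$

We derive their iteration bounds from one weighted inequality for the projected gradient, proved by dropping a square in each coordinate.

For positive semi-definite $M$, the inequality shows that the projected gradient has length at least 1 for every $\rho\ge 2n$. If also $\rho=O(n)$ and the starting interior point has potential $O(nL)$, then $O(n^2L)$ iterations give $x^Ty\le 2^{-L}$. For skew-symmetric $M$, $O(nL)$ iterations suffice.

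For a P-matrix and $\rho=2n$, the same inequality gives an explicit positive lower bound on the eigenvalue parameter $\lambda^*$ that governs the number of iterations. Here $\lambda^*$ is taken over points with $x^Ty\ge\epsilon$ and potential at most the initial one. The original definition omits the restriction on the potential, and an example shows that it can then give zero.

## 1. Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem (LCP) asks for a pair $(x,y)$ with

$$y=Mx+q,\qquad x,y\ge 0,\qquad x^Ty=0 .$$

A pair satisfying the first two conditions is *interior* if $x,y>0$, and *$\epsilon$-complementary* if $x^Ty\le\epsilon$. For rational data, $L$ denotes the input length. We call $M$ positive semi-definite if $z^TMz\ge0$ for all $z$; symmetry is not assumed. The vector of ones is $e$.

Kojima, Megiddo and Ye [7] gave a potential reduction algorithm for finding an $\epsilon$-complementary pair. Their main theorem [7, Theorem 7.2] bounds the number of iterations by $O(n^2L)$ when $M$ is positive semi-definite, $\epsilon=2^{-L}$, and the initial potential is $O(nL)$. They improve this to $O(nL)$ for skew-symmetric $M$. For P-matrices, whose principal minors are all positive, they give a bound in terms of a parameter $\lambda^*$.

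We prove all three bounds, with the same directions and step sizes. The definition of $\lambda^*$ needs a correction, explained in Remark 6.3. As in [7], we count iterations in exact arithmetic.

The difficulty is to show that the projected gradient is not short, and [7] uses two unrelated arguments for this. The semi-definite argument builds an auxiliary point from the multipliers, distinguishes cases according to its signs, and applies the Cauchy–Schwarz inequality twice, with $\rho=2n+\sqrt{2n}$. The P-matrix argument confines the iterates to a compact subset of the open orthant. Lemma 5.2 replaces both. It measures the Euclidean projection in a different norm, with weights $1/(x_jy_j)$, in which the hypothesis on $M$ appears directly as a cross term. Sections 2, 4, 5 and 7 contain the entire proof of the main theorem, which uses no outside result.

Sections 2–4 condense material from [7], whose method goes back to Karmarkar [5]. The weights are borrowed from the analysis of a Newton direction by Kojima, Mizuno and Yoshise [8]. Our contribution is the observation that they also control the steepest descent direction. Definition 5.1 is a variant of the $P_*(\kappa)$ condition of Kojima, Megiddo, Noma and Yoshise [6]. Ye and Pardalos [11] used the length of the projected gradient to define a condition number, and Ye [10] gave a P-matrix iteration bound involving constants like those in Proposition 6.1 (see the account in [4]). Algorithms with Newton directions have better complexity bounds [6, 8, 9], and we do not improve on these.

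## 2. The potential function

Except in Remark 7.3, we assume $\rho\ge 2n$. For $x,y>0$, put $w_j=x_jy_j$ and

$$f(x,y)=\rho\ln x^Ty-\sum_{j=1}^n\ln w_j .$$

**Lemma 2.1.** $\;f(x,y)\ \ge\ (\rho-n)\ln x^Ty+\ln(w_{\max}/w_{\min})$.

*Proof:* We have $f(x,y)-(\rho-n)\ln x^Ty=\sum_j\ln(x^Ty/w_j)$. All terms are nonnegative, and the largest is at least $\ln(w_{\max}/w_{\min})$. ∎

Fix $\epsilon>0$ and an interior starting point $(x^0,y^0)$ that is not $\epsilon$-complementary. Write

$$G=f(x^0,y^0)+(\rho-n)\ln(1/\epsilon).$$

By the lemma, a total reduction of $G$ in the potential forces $x^Ty\le\epsilon$, at which point the algorithm stops. Hence:

**Corollary 2.2.** *If every iteration reduces $f$ by at least $\delta>0$, there are at most $\lceil G/\delta\rceil$ iterations.*

## 3. The starting point

Our bounds in terms of $G$ hold from any interior point. For a P-matrix, one may use the enlarged problem of [7], with data

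$$\bar M=\begin{bmatrix}1&0\\ e-Me-q&M\end{bmatrix},\qquad \bar q=\begin{bmatrix}0\\ q\end{bmatrix}.$$

The block triangular matrix $\bar M$ is again a P-matrix, and $(e,e)$ is interior. The two added variables are equal, so they vanish in a solution, and the other variables then solve the original problem. In the semi-definite case the starting point is part of the hypothesis, as it is in [7].

## 4. One iteration of the algorithm

Let $(x,y)$ be the current interior point, and put $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$. After scaling this point to $(e,e)$, the feasible directions form the subspace

$$\Omega=\{(u,v):\ Yv=MXu\}.$$

The gradient of the scaled potential is $(g,g)$, where

$$g=p-e,\qquad p=\frac{\rho}{x^Ty}\,w .$$

Note that $p>0$ and $e^Tp=\rho$, so $\|g\|^2=\|p\|^2-2\rho+n\le\rho^2$.

Let $\Pi$ be the orthogonal projection onto $\Omega$, and let $d=(u,v)=\Pi(g,g)$. Then

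$$g^T(u+v)=\|d\|^2,\qquad \|d\|\le\sqrt2\,\rho. \tag{1}$$

The algorithm moves to $(x-tXu,\ y-tYv)$, where

$$t=\min\left\{\frac1{2\rho+4},\ \frac1{2\|d\|_\infty}\right\}.$$

For skew-symmetric $M$, the first entry of the minimum is replaced by $1/4$. An iteration takes $O(n^3)$ arithmetic operations. All iteration bounds below also hold for any line search that reduces $f$ at least as much as this step does.

**Lemma 4.1.** *The new point is interior, and the reduction $\Delta f$ of the potential satisfies*

$$\Delta f\ \ge\ \frac t2\|d\|^2\ \ge\ \frac{\|d\|^2}{8\rho}.$$

*Proof:* The point is interior because $d\in\Omega$ and $t\|d\|_\infty\le\frac12$. With $Q=\sum_jp_ju_jv_j$, the step multiplies $x^Ty$ by

$$\frac1\rho\sum_jp_j(1-tu_j)(1-tv_j)=1-\frac{t\,p^T(u+v)-t^2Q}{\rho}.$$

We use $-\ln(1-s)\ge s$ for this factor. For the $2n$ barrier terms we use $\ln(1-s)\ge-s-s^2$, which holds for $|s|\le\frac12$. By (1),

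$$\begin{aligned}\Delta f&\ge t\,p^T(u+v)-t^2Q-t\,e^T(u+v)-t^2\|d\|^2\\&=t\|d\|^2-t^2(Q+\|d\|^2).\end{aligned}$$

We always have $Q\le\rho\|d\|^2$. For skew-symmetric $M$ we have $Q=0$, since $Q$ is a multiple of $(Xu)^TM(Xu)$. Either choice of $t$ therefore gives $t(Q+\|d\|^2)\le\frac12\|d\|^2$. Finally, $t\ge1/(4\rho)$ by (1) and $\rho\ge2$. ∎

## 5. A weighted inequality

It remains to bound $\|d\|$ from below. One condition covers both classes of matrices.

**Definition 5.1.** For $\tau\ge0$, call $M$ *$\tau$-suitable* if

$$z^TMz+\tau\max_j z_j(M^Tz)_j\ \ge\ 0\qquad\text{for all }z\in R^n .$$

Thus 0-suitable means positive semi-definite.

**Lemma 5.2.** *Let $M$ be $\tau$-suitable and let $x,y>0$. If $r\in R^n$ and $(u,v)=\Pi(r,r)$, then*

$$\sum_j\frac{r_j^2}{w_j}\ \le\ (1+\tau)\sum_j\frac{u_j^2+v_j^2}{w_j}.$$

*Proof:* Since $\Omega$ is the null space of $[\,MX,\ -Y\,]$, its orthogonal complement consists of the vectors $(XM^Tz,-Yz)$. Hence, for some $z$,

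$$u=r+a,\qquad v=r-b,\qquad\text{where } a=XM^Tz,\quad b=Yz .$$

In the identity

$$(r_j+a_j)^2+(r_j-b_j)^2=r_j^2+2a_jb_j+(r_j+a_j-b_j)^2,$$

drop the last square and divide by $w_j$. This gives

$$\frac{u_j^2+v_j^2}{w_j}\ \ge\ \frac{r_j^2}{w_j}+2z_j(M^Tz)_j. \tag{2}$$

Let $N$ be the sum of the left-hand sides. By (2), $2z_j(M^Tz)_j\le N$ for every $j$, so $2z^TMz\ge-\tau N$. Summing (2) now gives $N\ge\sum_jr_j^2/w_j-\tau N$. ∎

**Corollary 5.3.** *If $M$ is $\tau$-suitable and $\rho\ge2n$, then $\|d\|^2\ge1/(1+\tau)$.*

*Proof:* Apply the lemma to $r=g$, replacing $w$ by its positive multiple $p$. Since $u_j^2+v_j^2\le\|d\|^2$,

$$(1+\tau)\|d\|^2\sum_j\frac1{p_j}\ \ge\ \sum_j\frac{(p_j-1)^2}{p_j}\ =\ \rho-2n+\sum_j\frac1{p_j}\ \ge\ \sum_j\frac1{p_j}.$$

∎

## 6. P-matrices

The next proposition rests on the classical fact that a P-matrix reverses the sign of no nonzero vector [1, 2]. We include the standard proof.

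**Proposition 6.1.** *If $M$ is a P-matrix, then*

$$\gamma=\min_{\|z\|=1}\ \max_jz_j(M^Tz)_j$$

*is positive, and $M$ is $\tau$-suitable for $\tau=\|M\|_2/\gamma$.*

*Proof:* The minimum is attained. Suppose that a unit vector $z$, with support $J$, has $z_j(M^Tz)_j\le0$ for all $j$. Then $(M_{JJ}^T+D)z_J=0$ for a nonnegative diagonal matrix $D$. This is impossible, because

$$\det(M_{JJ}^T+D)=\sum_{K\subseteq J}\det M_{KK}\prod_{j\in J\setminus K}D_{jj}\ \ge\ \det M_{JJ}>0 .$$

Thus $\gamma>0$, and every $z$ satisfies $-z^TMz\le\|M\|_2\|z\|^2\le\tau\max_jz_j(M^Tz)_j$. ∎

Following [7], put $A=Y^{-1}MX$ and let $\lambda(x,y)$ be the least eigenvalue of

$$S=(I+A)(I+A^TA)^{-1}(I+A^T).$$

The columns of $B=\begin{bmatrix}I\\A\end{bmatrix}$ form a basis of $\Omega$, so $\Pi=B(B^TB)^{-1}B^T$ and

$$r^TSr=\|\Pi(r,r)\|^2. \tag{3}$$

Define

$$C=\{(x,y)>0:\ x^Ty\ge\epsilon,\ f(x,y)\le f(x^0,y^0)\},\qquad \lambda^*=\inf_{C}\lambda(x,y).$$

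**Theorem 6.2.** *Let $M$ be a P-matrix, let $\tau$ be as in Proposition 6.1, and let $\rho=2n$. Then*

$$\lambda^*\ \ge\ \frac{\exp(-G)}{1+\tau}\ >\ 0,$$

*and the algorithm finds an $\epsilon$-complementary pair within*

$$\left\lceil 16\,G\,\min\{1/\lambda^*,\ n(1+\tau)\}\right\rceil$$

*iterations. In particular, if the starting point is $(e,e)$ and $\epsilon\le\frac12$, there are $O(n\log(n/\epsilon)/\lambda^*)$ iterations.*

*Proof:* Lemma 5.2 and (3) give

$$\frac{\|r\|^2}{w_{\max}}\ \le\ (1+\tau)\,\frac{r^TSr}{w_{\min}}\qquad\text{for all } r.$$

By Lemma 2.1, $w_{\max}/w_{\min}\le\exp(G)$ on $C$. This proves the bound on $\lambda^*$.

The potential never increases, so every step is taken from a point of $C$. Since $e^Tg=n$, we have $\|g\|^2\ge n$, and hence $\|d\|^2=g^TSg\ge n\lambda^*$. Also $\|d\|^2\ge1/(1+\tau)$ by Corollary 5.3. Lemma 4.1 and Corollary 2.2 give the iteration bound. For the start $(e,e)$ we have $G=n\ln(n^2/\epsilon)$. ∎

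**Remark 6.3.** In [7], $\lambda^*$ is defined over the set given by $x^Ty\ge\epsilon$ and $x_jy_j\le n^2$. That set is not compact, and the infimum over it can be zero, even if only feasible points are admitted. Let $\epsilon\le1$ and take

$$M=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad q=\begin{bmatrix}-1\\0\end{bmatrix},\qquad x=y=\begin{bmatrix}s\\1\end{bmatrix},\qquad 0<s\le1 .$$

These points are interior and lie in that set. The choice $z=(2,-1)$ shows that $(2s,1,-2s,1)$ is orthogonal to $\Omega$. With $r=(0,1)$, equation (3) then gives $\lambda(x,y)\le8s^2$, which tends to zero with $s$.

The bound on the potential in our definition of $C$ is the one used in the proof of [7, Proposition 6.1]. Adding it loses nothing in the iteration count. For the start $(e,e)$, Lemma 2.1 gives $x^Ty\le n^2$ on $C$, so our $\lambda^*$ is at least as large as that of [7].

## 7. Positive semi-definite matrices

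Here $\tau=0$, and Corollary 5.3 says that $\|d\|\ge1$. The main theorem of [7] is the case $\rho=2n+\sqrt{2n}$ of the following.

**Theorem 7.1.** *Let $M$ be positive semi-definite and let $\rho\ge2n$. From any interior starting point, the algorithm finds an $\epsilon$-complementary pair within $\lceil8\rho G\rceil$ iterations. If $\rho=O(n)$, the initial potential is $O(nL)$, and $\epsilon=2^{-O(L)}$, this is $O(n^2L)$.*

*Proof:* Lemma 4.1 gives $\Delta f\ge1/(8\rho)$, and Corollary 2.2 applies. Under the additional assumptions, $G=O(nL)$. ∎

**Theorem 7.2.** *Let $M$ be skew-symmetric and let $\rho\ge2n$. Then $\lceil8G\rceil$ iterations suffice. Under the additional assumptions of Theorem 7.1, this is $O(nL)$.*

*Proof:* With the step size for skew-symmetric matrices, Lemma 4.1 gives

$$\Delta f\ \ge\ \frac t2\|d\|^2\ \ge\ \min\left\{\frac{\|d\|^2}8,\ \frac{\|d\|}4\right\}\ \ge\ \frac18 ,$$

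and Corollary 2.2 applies. ∎

**Remark 7.3.** The argument also permits $\rho=n+\sqrt n$, since Sections 2 and 4 use only $\rho>n$ and $\rho\ge2$. For positive semi-definite $M$, Lemma 5.2 gives

$$\|d\|^2\ \ge\ p_{\min}\sum_j\frac{(p_j-1)^2}{p_j}\ \ge\ \frac14 .$$

The second inequality is a weak form of an estimate in [8]. If $p_{\min}\le\frac12$, it follows from the term with $p_j=p_{\min}$. Otherwise it follows because, by Cauchy–Schwarz, the sum is at least $(\rho-n)^2/\rho\ge\frac12$.

With initial potential $O(\sqrt nL)$ and $\epsilon=2^{-O(L)}$, the two iteration bounds become $O(n^{3/2}L)$ and $O(\sqrt nL)$, respectively. For linear programming, a bound of the latter order with separate primal and dual scalings is due to Gonzaga and Todd [3].
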